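# BAYESIAN SOCIAL LEARNING WITH NON-PRUDENT AGENTS: WHICH REWARDS GUARANTEE LEARNING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask for which rewards the presence of non-prudent agents guarantees social learning. Agents with a common prior on $K$ hypotheses and a common reward choose in sequence among finitely many decisions. Each agent ignores its predecessors with a known probability $\xi\in(0,1)$. We assume that the observations have positive densities and that the non-prudent decisions alone would identify the true hypothesis. We prove that the society learns for every positive prior and every such data model if and only if the maximal expected reward is a submodular function of the unnormalized belief. Learning is then exponentially fast. For any other reward, prudent and non-prudent decisions can cancel exactly. When a decision names a set of hypotheses and earns one if the set contains the truth, the condition says that the maximal sets are the bases of a matroid.

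**Index Terms**— social learning, non-prudent agents, confounded learning, submodularity, matroids

## 1. INTRODUCTION

We study agents that decide one after another, each with a private observation and access to all earlier decisions. A prudent agent uses both sources, and a non-prudent agent uses only its observation. A society of prudent agents may herd on a wrong decision [1, 2]. Wang and Djurić [3] showed how randomly placed non-prudent agents restore learning, in a model where an agent earns one for naming the true hypothesis and zero otherwise.

The reward seems incidental to this conclusion. Non-prudent agents keep supplying fresh information, so one expects the society to learn whenever their decisions identify the hypothesis. But types are hidden, and successors see only a mixture of two kinds of decisions. Does the conclusion survive if some errors cost more than others, if agents may abstain, or if they submit short lists?

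The closest studies of such agents concern two hypotheses. Bohren [4] treats a possibly misperceived share of them, and Peres et al. [5] optimize a decreasing share. With more hypotheses and only prudent agents, learning depends jointly on the reward and on the strength of the observations [6, 7, 8]. Smith and Sørensen [9] discovered *confounded learning*, in which the informative decisions of different types add up to an uninformative mixture. Their types have different preferences. Wang [10] obtains confounding with common preferences when the share of non-prudent agents is unknown. Here the preferences are common and the share is known.

We characterize the rewards that guarantee learning for every positive prior and every identifiable data model with positive densities. They are exactly those with a submodular value function. This covers all problems with two hypotheses, the reward of [3], lists of fixed length, and rankings. For $K\ge3$ it excludes squared error and absolute error. To our knowledge, neither direction of the characterization was known for general rewards. The proof uses the geometry of polybasic polyhedra [11] and the serial cost-sharing formula of Friedman and Moulin [12].

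Section 2 states the problem and Section 3 gives the belief update. Section 4 contains the results. Section 5 presents an example in which both pure societies learn but mixed ones can fail. Section 6 concludes, and the proofs of the theorems are in the Appendix.

## 2. PROBLEM STATEMENT

One of the hypotheses $\mathcal H_1,\dots,\mathcal H_K$ is true, and the prior $p$ has positive entries. Under $\mathcal H_k$, the agents $A_1,A_2,\dots$ receive independent observations $y_n$ with density $\phi_k$ with respect to a common measure. Except in Section 5, all densities are positive. We write $\phi=(\phi_1,\dots,\phi_K)$. The symbols $\circ$, $\vee$ and $\wedge$ denote the entrywise product, maximum and minimum, and $e_k$ is the $k$th unit vector.

Decisions lie in a finite set $\mathcal A$. Decision $i$ earns $U_{ik}$ under $\mathcal H_k$, and the vectors $U_i\in\mathbb R^K$ are distinct. For an unnormalized belief $x$, the *value function* is

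$$V(x)=\max_{i\in\mathcal A}U_i\cdot x. \tag{1}$$

Let $\delta(x)$ be the maximizer, with ties resolved in favor of the lexicographically largest $U_i$. The model of [3] has $U_i=e_i$ and a uniform prior.

Each agent is non-prudent with a known probability $\xi$, independently of everything else, and its type is private. With $\pi_{k,n}=\mathbb P(\mathcal H_k\mid\alpha_{1:n})$ denoting the social belief and $\pi_0=p$, agent $A_n$ announces

$$\alpha_n=\begin{cases}\delta(p\circ\phi(y_n))&\text{if it is non-prudent},\\ \delta(\pi_{n-1}\circ\phi(y_n))&\text{if it is prudent}.\end{cases} \tag{2}$$

We say that the society *learns* if $\mathbb E_k\,\pi_{k,n}\to1$ for every $k$, where $\mathbb E_k$ is expectation under $\mathcal H_k$.

## 3. THE BAYESIAN LEARNING

Let $q_k(i)$ be the probability under $\mathcal H_k$ that a non-prudent agent decides $i$. Let $u_k^\pi(i)$ be the same probability for a prudent agent at social belief $\pi$. Omitting $k$ gives the vector over all hypotheses. The action likelihood and the update are

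$$l^\pi(i)=(1-\xi)u^\pi(i)+\xi q(i),\qquad \pi_n\propto\pi_{n-1}\circ l^{\pi_{n-1}}(\alpha_n). \tag{3}$$

We call the data model *identifiable*, for the given prior and reward, if the distributions $q_1,\dots,q_K$ are distinct. This is exactly the condition for learning when $\xi=1$. In the setting of [3], it holds if each $\phi_k$ is strictly the largest density on a set of positive measure, because then $q_k(k)>q_j(k)$ for $j\ne k$.

Identifiability makes the second term of $l^\pi$ informative. The question is whether the first term can cancel it.

## 4. THE ANALYSIS

The function $V$ is *submodular* if, for all positive vectors $x$ and $x'$,

$$V(x\vee x')+V(x\wedge x')\le V(x)+V(x'). \tag{4}$$

By Lemma 1 below, this says that raising the weight of one hypothesis never improves the reward that the chosen decision earns under another.

**Theorem 1** *Let $V$ be submodular and $0<\xi<1$. For every positive prior and every identifiable data model with positive densities, there are $C<\infty$ and $\theta<1$ such that*

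$$\mathbb E_k(1-\pi_{k,n})\le C\theta^n\quad\text{for all }k\text{ and }n. \tag{5}$$

*Proof:* See the Appendix. We first show that if a decision is uninformative about all hypotheses of comparable probability, the two types have at most one decision in common. We deduce that a block of decisions of fixed length is informative, uniformly in the social belief. □

It follows that under $\mathcal H_k$ we have $\pi_{k,n}\to1$ almost surely. The probability that a prudent agent makes a best decision for $\mathcal H_k$ then tends to one.

**Theorem 2** *Let $V$ not be submodular and $0<\xi<1$. There are a positive prior and an identifiable data model with positive densities for which the society does not learn. Under every hypothesis, with positive probability, the social belief never changes after the first decision. Under some hypothesis, the probability of a suboptimal prudent decision stays bounded away from zero.*

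*Proof:* See the Appendix, where the two types are made to respond to the observation in opposite directions. □

Thus submodularity is necessary and sufficient for the guarantee. It always holds when $K=2$, by Lemma 1(b). We now identify it in two standard classes of rewards.

**Corollary 1** *Let decision $i$ earn one if the true hypothesis lies in a set $B_i$ and zero otherwise, where no $B_i$ contains another. Then $V$ is submodular if and only if the $B_i$ are the bases of a matroid.*

*Proof:* By [13], the $B_i$ are the bases of a matroid exactly when the endpoints of every edge of the convex hull of the $U_i$ differ by some $e_j-e_k$. This property implies Lemma 1(b).

Conversely, assume Lemma 1(b). Each $i$ is the unique maximizer at $U_i+\varepsilon\mathbf 1$ for small $\varepsilon$. A generic segment therefore joins any two decisions through adjacent ones, so all $B_i$ have the same size. Adding a multiple of $\mathbf 1$ to $x$ then leaves the maximizers unchanged. Hence every edge is exposed by a positive $x$, and its endpoints differ by some $e_j-e_k$. □

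**Corollary 2** *Let $\mathcal A=\{1,\dots,K\}$ and $U_{ik}=-C_{ik}$, where $C_{kk}=0<C_{ik}$ for $i\ne k$. Then $V$ is submodular if and only if the cost of an error depends only on the true hypothesis.*

*Proof:* Take distinct $i,j,k$. The decision at $e_i+\varepsilon\mathbf 1$ is $i$, and raising entry $j$ far enough changes it to $j$. Lemma 1(c) gives $U_{ik}\ge U_{jk}$, and symmetry gives equality. Conversely, if $C_{ik}=c_k$ for all $i\neq k$, then $U_i-U_j=c_ie_i-c_je_j$ and Lemma 1(b) holds. □

The guarantee therefore holds for lists of $r$ candidates. It also holds for rankings scored by the position of the true hypothesis, since adjacent rankings differ by a transposition. For $K\ge3$, it fails for the costs $|i-k|$ and $(i-k)^2$. It also fails if the reward of [3] is given an abstention option worth $c\in(1/K,1)$, because that option differs from every other in all $K$ entries.

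## 5. AN EXAMPLE

Non-prudent agents can also destroy learning that would occur without them. Let $K=4$, let the prior be uniform, and on $[0,1]$ let

$$\phi_1=2y,\quad\phi_2=2(1-y),\quad\phi_3=2\cdot\mathbf 1_{\{y<1/2\}},\quad\phi_4=2\cdot\mathbf 1_{\{y>1/2\}}. \tag{6}$$

We allow vanishing densities here to obtain closed forms. An agent says whether the index of the true hypothesis is *odd* or *even*, and earns one if it is right. The sets $\{1,3\}$ and $\{2,4\}$ are not the bases of a matroid.

**Proposition 1** *In this example the society learns if $\xi=0$ or $\xi=1$. If $0<\xi\le45/94$, then under $\mathcal H_1$ and under $\mathcal H_2$, with positive probability, the social belief in the truth stays bounded away from one. This probability tends to one as $\xi\downarrow0$.*

*Proof:* A non-prudent agent says odd when $y<1/2$. Hence $q(\text{odd})=(1/4,3/4,1,0)$, which settles $\xi=1$.

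By symmetry, suppose that the first decision is odd, giving a belief proportional to $(1,3,4,0)$. Suppose that the current belief has $\pi_4=0$, $\pi_3\ge\pi_2$ and $\pi_1/\pi_2\le1/3$. Then either type says even exactly on an interval $(1/2,s)$ with $3/4\le s\le1$. This has probability zero under $\mathcal H_3$, probability in $[3/16,1/4]$ under $\mathcal H_2$, and between $5/3$ and $3$ times that under $\mathcal H_1$. So another odd decision preserves the three conditions.

Under $\mathcal H_3$ the run of odd decisions never ends, and $\pi_3\to1$. Under $\mathcal H_1$ or $\mathcal H_2$ it ends with probability at least $3/16$ per step. When a run of length $n$ ends, only these two hypotheses remain, with odds in $[4^{-n},1]$. For $n=1$ the odds are in $[5/9,1]$.

From then on, let $x$ be the belief in $\mathcal H_1$. A prudent agent says odd when $y>1-x$, so

$$D:=l_1(\text{odd})-l_2(\text{odd})=2(1-\xi)x(1-x)-\xi/2=2(1-\xi)(x-x_-)(x_+-x), \tag{7}$$

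where, for $\xi<1/2$, the numbers $x_-<x_+$ solve $x(1-x)=\xi/(4-4\xi)$. The predictive probability $r$ of odd satisfies

$$r\ge(1-\xi)(3x^2-2x^3)\ge2(1-\xi)x^2(1-x).$$

For $x\in[x_-,x_+]$, an odd decision raises $x$ by $x(1-x)D/r\le x_+-x$. Symmetrically, an even decision lowers it by at most $x-x_-$. The belief therefore never leaves this interval.

A run of length one leaves $x(1-x)\ge45/196$, which is in the interval if $\xi\le45/94$. A run of any fixed length ends in the interval once $\xi$ is small. This proves both claims for mixed societies.

For $\xi=0$, the martingale $x$ moves by at least $2x^2(1-x)^2$ at each step, so its limit is zero or one. Being a posterior probability, the limit is almost surely correct. □

The failure becomes more likely as $\xi$ decreases to zero, but also milder, since $x_-\sim\xi/4$.

## 6. CONCLUSIONS

We determined the rewards for which non-prudent agents guarantee learning over all positive priors and identifiable data models with positive densities. A submodular value function gives exponential convergence. Every other reward admits confounded learning, although all agents have the same prior and preferences and $\xi$ is known. The counterexamples of Theorem 2 are tailored to the reward and to $\xi$. We do not claim that failure is typical for a given non-submodular reward.

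## 7. APPENDIX

Write $z(x)=U_{\delta(x)}$. We use two consequences of the tie-breaking rule.

First, each decision region is an intersection of open or closed half-spaces through the origin. Integrating over the observations that lead to $i$ gives

$$\delta(p\circ q(i))=i\ \text{ if }q(i)\ne0,\qquad \delta(\pi\circ u^\pi(i))=i\ \text{ if }u^\pi(i)\ne0. \tag{8}$$

Second, given finitely many positive vectors $x$, there is an open set of vectors $\lambda$, as close to $\mathbf 1$ as we wish, such that each $\delta(x)$ is the unique maximizer at $\lambda\circ x$. A neighborhood of $(1+\varepsilon,1+\varepsilon^2,\dots,1+\varepsilon^K)$ serves for small $\varepsilon$. We say that such a $\lambda$ *resolves* these vectors.

We discard the decisions that are never chosen at a positive $x$. Each remaining one is a unique maximizer somewhere, so no three of the $U_i$ are collinear. Two decisions are *adjacent* if they are the only maximizers at some positive $x$.

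The equivalences in the first lemma are essentially known from [11]. We prove them in the form that we need.

**Lemma 1** *The following are equivalent:*

*(a) $V$ is submodular.*

*(b) The reward vectors of adjacent decisions differ in exactly two entries.*

*(c) $z_k(x)\ge z_k(x')$ whenever $0<x\le x'$ and $x_k=x'_k$.*

*When they hold, there is an $R$ with the following property.*

*(d) For positive $x$ and $c$, we have $\delta(c\circ x)=\delta(x)$ provided that, whenever $c_j\ne c_k$, the ratios $x_j/x_k$ and $c_jx_j/(c_kx_k)$ are both above $R$ or both below $1/R$.*

*Proof:* Let $i,i'$ be adjacent at $x$, and put $v=U_i-U_{i'}$. Since $v\cdot x=0$, the vector $v$ has entries of both signs. Near $x$, the function $V$ is a linear function plus the positive part of the inner product with $v$. If $v$ has three or more nonzero entries, two of them, $v_j$ and $v_k$, have the same sign. For $x'=x+\varepsilon(e_j/|v_j|-e_k/|v_k|)$ with $\varepsilon$ small, the left side of (4) exceeds the right by $\varepsilon$. Thus (a) implies (b).

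Now let $\gamma$ be a smooth path of positive vectors. Triple ties lie in finitely many subspaces of codimension two. So, for almost every $\lambda$ resolving the endpoints, the path $\lambda\circ\gamma$ meets no triple tie and has no tie of any kind at its start. Along it, the maximizer can change only between adjacent decisions.

Assume (b), and let $\gamma$ be a segment that raises a single entry $j\ne k$. At each change, entry $j$ of the reward vector increases, so the only other entry that changes decreases. Hence $z_k$ does not increase. Raising one entry at a time gives (c).

Under (c), the increment $V(x+te_k)-V(x)=\int_0^tz_k(x+se_k)\,ds$ is nonincreasing in the other entries of $x$. This gives (a).

Finally, by (b), adjacent decisions tie exactly when a certain ratio $x_j/x_k$ equals a certain constant. Choose $R$ so that all these constants lie in $[2/R,R/2]$, and take $\gamma_k(t)=c_k^tx_k$ for $0\le t\le1$. With $\lambda$ as above and close to $\mathbf 1$, each ratio along $\lambda\circ\gamma$ is constant or stays outside that interval. The maximizer never changes, which proves (d). □

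The next lemma splits the value $V(w)$ among the hypotheses. For fixed positive $w$ and any positive $x$, define

$$\sigma_k(x)=\int_0^{w_k}z_k\!\left(w\wedge\frac{s\,x}{x_k}\right)ds. \tag{9}$$

These are the serial cost shares of [12] for the cost function $V$ and demands $w$, when the demands are served at speeds $x$.

**Lemma 2** *If $V$ is submodular, then:*

*(a) $\sum_k\sigma_k(x)=V(w)$.*

*(b) $\sigma_k(x)\ge w_kz_k(x)$ for all $k$.*

*(c) $f\cdot\sigma(x)\ge f\cdot\sigma(b\circ x)$ for any $f\in\mathbb R^K$ and positive $b$ such that $f_j>f_k$ implies $b_j\le b_k$.*

*(d) If $x_j/x_k\to\infty$ for all $j\in T$ and $k\notin T$, then $\sum_{j\in T}\sigma_j(x)\to V(w\circ\mathbf 1_T)$.*

*Proof:* The path $\gamma(t)=w\wedge tx$ runs from $0$ to $w$. Since $z$ is a subgradient of $V$, the Lipschitz function $V(\gamma(t))$ has derivative $z(\gamma(t))\cdot\gamma'(t)$ almost everywhere. The integral of the $k$th term is $\sigma_k(x)$, which gives (a).

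For (d), stop the path at $t_0=\max_{j\in T}w_j/x_j$. The entries in $T$ have then reached their limits, while $t_0x_k\to0$ for $k\notin T$.

For (b), note that $w\wedge(sx/x_k)\le sx/x_k$, with equality in entry $k$. By Lemma 1(c), the integrand in (9) is at least $z_k(x)$.

For (c), Lemma 1(c) shows that $\sigma_k$ is nonincreasing in each $x_j$ with $j\ne k$. Let $L=\{k:f_k>t\}$. Since $\sigma$ is invariant under scaling, we may assume that $b\le1$ on $L$ and $b\ge1$ off $L$. Pass from $x$ to $b\circ x$ in two steps. Lowering the entries in $L$ weakly raises each share outside $L$, so by (a) it weakly lowers the total share of $L$. Raising the entries outside $L$ then weakly lowers each share in $L$. This proves (c) with $\mathbf 1_L$ in place of $f$. The vector $f$ is a constant plus a nonnegative combination of such indicators, and (a) handles the constant. □

For the next two lemmas, assume the hypotheses of Theorem 1. Let $P_k^\pi$ be the law of the future decisions under $\mathcal H_k$ when the current social belief is $\pi>0$. The non-prudent agents still use $p$.

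Call a sequence of beliefs $\pi^m$ *regular* if every ratio $\pi^m_j/\pi^m_k$ converges in $[0,\infty]$ and $P_k^{\pi^m}(\omega)$ converges for every $k$ and every finite word $\omega$ of decisions. Every sequence has a regular subsequence. The limits define laws $P_k$ on infinite words. By (3), $u^{\pi^m}$ and $l^{\pi^m}$ also converge, say to $u$ and $l$.

The observation laws are mutually absolutely continuous. Hence a sequence of observation events whose probability tends to zero under one hypothesis does so under all. Each of the vectors $q(i)$, $u(i)$ and $(P_k(\omega))_k$ is therefore either zero or positive in every entry. For the last, apply this to each letter of $\omega$.

Two hypotheses are on the same *level* if their limiting ratio lies in $(0,\infty)$. Number the levels $1,2,\dots$ from the most probable down, and let $\nu(k)$ be the level of $k$.

**Lemma 3** *Suppose that a regular sequence has $l_j=l_k$ whenever $\nu(j)=\nu(k)$. Then at most one decision $i$ has both $u(i)\ne0$ and $q(i)\ne0$.*

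*Proof:* Let $I=\{i:u(i)\ne0\}$ and $Q=\sum_{i\in I}q(i)$. If $Q=0$ there is nothing to prove, so let $Q>0$. For $i\notin I$, the vector $q(i)=l(i)/\xi$ is constant on each level. Hence so is $Q$.

Choose $\lambda$ resolving all nonzero vectors $p\circ q(i)$. Use the shares (9) with $w=\lambda\circ p\circ Q$, and put $f^i_k=q_k(i)/Q_k$ for $i\in I$. Then

$$f^i\ge0,\qquad\sum_{i\in I}f^i=\mathbf 1,\qquad w\circ f^i=\lambda\circ p\circ q(i). \tag{10}$$

Fix $i\in I$. Within a level, $f_j^i>f_k^i$ implies $u_j(i)<u_k(i)$, because $l_j(i)=l_k(i)$. Put

$$f=f^i+2\nu,\qquad c_k=M^{-\nu(k)},\qquad b^m=c\circ u^{\pi^m}(i).$$

For a large fixed $M$ and all large $m$, the inequality $f_j>f_k$ implies $b^m_j<b^m_k$, both within and across levels. So Lemma 2(c) applies to $f$, $b^m$ and $x=\pi^m$.

The vector $\nu$ is a linear combination of indicators of the sets $\{k:\nu(k)\le r\}$. By Lemma 2(a) and (d), $\nu\cdot\sigma(\pi^m)$ and $\nu\cdot\sigma(b^m\circ\pi^m)$ have the same limit. Also, (8) and Lemma 1(d) give $\delta(b^m\circ\pi^m)=i$ for large $m$. Using Lemma 2(b), we obtain

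$$f^i\cdot\sigma(\pi^m)\ge f^i\cdot\sigma(b^m\circ\pi^m)-o(1)\ge U_i\cdot(w\circ f^i)-o(1). \tag{11}$$

Sum over $i\in I$ and let $m\to\infty$. By (10) and Lemma 2(a),

$$\sum_{i\in I}z(w)\cdot(w\circ f^i)=V(w)\ge\sum_{i\in I}U_i\cdot(w\circ f^i). \tag{12}$$

If $q(i)\ne0$, then $i$ is the unique maximizer at $w\circ f^i$, by (8), (10) and the choice of $\lambda$. The other terms vanish. So (12) forces $i=\delta(w)$ for every $i\in I$ with $q(i)\ne0$. □

**Lemma 4** *There are $N$ and $\rho<1$ such that, for every positive belief $\pi$ and all $j\ne k$,*

$$\sum_{\omega\in\mathcal A^N}\sqrt{P_j^\pi(\omega)P_k^\pi(\omega)}\le\rho. \tag{13}$$

*Proof:* The left side, the *affinity*, is nonincreasing in $N$. It therefore suffices to treat one pair, say $\{1,2\}$. For a regular sequence, call a pair $\{j,k\}$ *separated* if $\nu(j)\ne\nu(k)$ and *blind* if $P_j=P_k$.

If the claim fails, choose $\pi^m$ whose affinity at length $m$ exceeds $1-1/m$. This yields a regular sequence for which $\{1,2\}$ is blind. Among all such sequences, take one with the largest number of pairs that are separated or blind. We show that every pair is then separated or blind.

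Suppose that $\{j,k\}$ is neither. Let $a_n$ be the affinity of $P_j$ and $P_k$ at length $n$. For a word $\omega\in\mathcal A^n$ of positive probability, let $a(\omega)$ be the affinity at length $n$ of the continuation laws $P_j(\cdot\mid\omega)$ and $P_k(\cdot\mid\omega)$. Since $a_n$ is nonincreasing and nonnegative,

$$\sum_{\omega}P_k(\omega)\sqrt{\frac{P_j(\omega)}{P_k(\omega)}}\,\bigl(1-a(\omega)\bigr)=a_n-a_{2n}\longrightarrow0. \tag{14}$$

Hence there are words $\omega^n$ of positive probability such that, along a subsequence, either $P_j(\omega^n)/P_k(\omega^n)\to0$ or $a(\omega^n)\to1$.

Fix $n$ and update $\pi^m$ by $\omega^n$. As $m\to\infty$, the future laws tend to the continuation laws after $\omega^n$. Each limiting belief ratio is multiplied by the corresponding likelihood ratio of $\omega^n$, which is finite and positive. Thus separated pairs remain separated and blind pairs remain blind.

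Now take $m=m(n)$ growing fast enough, and pass to a regular subsequence of the updated beliefs. All those pairs keep their properties. In addition, $\{j,k\}$ becomes separated in the first case and blind in the second. This contradicts maximality.

All pairs within a level are therefore blind, and Lemma 3 applies. For every decision except possibly one, either $q(i)=0$ or $l(i)=\xi q(i)$. Since $l_1=l_2$, both cases give $q_1(i)=q_2(i)$. The remaining decision follows because probabilities sum to one. Thus $q_1=q_2$, contradicting identifiability. □

*Proof of Theorem 1:* Applying (13) to successive blocks of $N$ decisions gives, for $j\ne k$,

$$\mathbb E_k\sqrt{\pi_{j,n}/\pi_{k,n}}\le\sqrt{p_j/p_k}\;\rho^{\lfloor n/N\rfloor}. \tag{15}$$

Since $1-\pi_{k,n}\le\sum_{j\ne k}\sqrt{\pi_{j,n}/\pi_{k,n}}$, the bound (5) follows. □

*Proof of Theorem 2:* By Lemma 1, there are decisions $i,i'$, adjacent at some $x$, such that $v=U_i-U_{i'}$ has at least three nonzero entries. Put $w=v\circ x$.

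The hyperplane $\{g:w\cdot g=0\}$ is not contained in any hyperplane $\{g_j=g_k\}$. The quadratic form $\sum_kw_kg_k^2$ has rank at least three, so it cannot vanish on a hyperplane. After exchanging $i$ and $i'$ if necessary, we can therefore find $g$ with distinct entries such that $w\cdot g=0$ and $\sum_kw_kg_k^2=-1$. Fix $d$ with $w\cdot d=1$, and set

$$t=\sqrt\xi,\qquad\tau=\sqrt{1-\xi},\qquad\mu=\frac{1+t}2,\qquad\kappa=\frac1\mu\left(1+\frac{\mu-t}\tau\right).$$

For small $\varepsilon>0$, let $p=x-\varepsilon^2t\,v/\|v\|^2$ be the unnormalized prior. For $\beta\in[\sqrt\kappa/2,2\sqrt\kappa]$, let $h=\varepsilon\beta g+\eta d$, with $\eta$ chosen so that $\sum_kv_kp_kh_k=\varepsilon^2$. Then $\eta$ is continuous in $\beta$ and is $O(\varepsilon^2)$, and

$$\sum_kv_kp_kh_k^2=-\varepsilon^2\beta^2+O(\varepsilon^3)$$

uniformly in $\beta$. By the intermediate value theorem, we can choose $\beta$ so that

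$$\sum_kv_kp_k=-t\varepsilon^2,\qquad\sum_kv_kp_kh_k=\varepsilon^2,\qquad\sum_kv_kp_kh_k^2=-\kappa\varepsilon^2. \tag{16}$$

For small $\varepsilon$, the $h_k$ are distinct and $|h_k|<1$. Take the data model $\phi_k(y)=(1+h_ky)/2$ on $[-1,1]$. Up to scaling, all beliefs below are within $O(\varepsilon)$ of $x$, so only $i$ and $i'$ are chosen.

By (16), $\sum_kv_kp_k(1+h_ky)=\varepsilon^2(y-t)$. A non-prudent agent thus chooses $i$ when $y>t$, and

$$q_k(i)=\frac{1-t}2+\frac{1-\xi}4h_k=\frac{1-t}2(1+\mu h_k). \tag{17}$$

These numbers are distinct, so the model is identifiable. The first agent uses this rule whatever its type. If $\alpha_1=i$, the social belief $\pi$ has entries proportional to $p_k(1+\mu h_k)$. By (16),

$$\sum_kv_kp_k(1+\mu h_k)(1+h_ky)=\varepsilon^2(\mu-t)(1-y/\tau). \tag{18}$$

Since $\mu>t$, a prudent agent now chooses $i$ when $y<\tau$, and

$$u_k^\pi(i)=\frac{1+\tau}2-\frac\xi4h_k. \tag{19}$$

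In $(1-\xi)u^\pi_k(i)+\xi q_k(i)$, the terms in $h_k$ cancel. Neither decision changes the social belief, which stays at the positive vector $\pi$ forever. Prudent agents keep choosing both $i$ and $i'$ with fixed positive probabilities, and one of the two is suboptimal under any $\mathcal H_k$ with $v_k\ne0$. □
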